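# ON CONTRACTIVITY OF THE AUXILIARY PRINCIPLE ALGORITHM FOR GENERALIZED NONLINEAR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which step sizes the auxiliary principle algorithm of Zhang, Liu and Kang is a contraction in some metric. We work in a Hilbert space. The auxiliary functional is $\mu$-strongly convex with $\tau$-Lipschitz derivative, $\mu<\tau$, and the data consist of a strongly monotone Lipschitz term and a Lipschitz perturbation. We find the exact worst-case contraction constant over this class, among all metrics Lipschitz equivalent to the norm. The steps for which it is less than one form an interval bounded away from zero, which is nonempty exactly when three explicit angles satisfy $2\phi+\psi+\chi<\pi/2$. Whenever the constant exceeds one, there is a problem in $\mathbb R^4$ on which a periodic right-hand side produces several periodic orbits. For the kernel $\eta(v,u)=v-u$ in dimension at least two, we also show that only quadratic auxiliary functionals can give, on every closed convex set and for arbitrarily small steps, a contraction in a metric independent of the right-hand side.

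*2020 Mathematics Subject Classification.* 47J20, 49J40, 65K15.

*Key words and phrases.* variational-like inequality, auxiliary principle technique, contraction, step size, mirror descent, Hilbert space.

## 1. Introduction

The auxiliary principle replaces a variational inequality by a sequence of simpler problems, built from a strongly convex functional $h$ and a step size $\rho$. For its classical forms we refer to Glowinski-Lions-Trémolières [6], Dafermos [5] and Cohen [4]. Ansari-Yao [1], Zeng [13] and Liu-Ume-Kang [9] studied it for variational-like inequalities.

Zhang-Liu-Kang [14] proved two theorems about one such algorithm. Their Theorem 4.1 gives convergence to an existing solution, under monotonicity assumptions, for all sufficiently small $\rho$. Their Theorem 5.1 shows that the iteration map is a contraction, with a constant independent of the right-hand side $w^*$. This yields existence of the solution, and it makes the algorithm forget its starting point even if $w^*$ changes at every step. However, $h'$ must be close to the identity. Moreover, when $\mu<\tau$, their constant exceeds one for all small $\rho$. Thus the second theorem excludes the very steps which the first recommends. Is this only because distances were measured in the norm, or can a step really be too small?

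The closest results known to us are the following. In the Euclidean case, tight contraction factors for splitting methods were obtained by Ryu-Taylor-Bergeling-Giselsson [11] and Ryu-Hannah-Yin [10], and stability of the gradient method was studied by Hardt-Recht-Singer [8]. For minimization problems the algorithm is mirror descent. Asi-Feldman-Koren-Talwar [2] showed that one step of it can expand distances. Recently, Vansover-Hager, Schliserman, Schlisselberg and Koren [12] constructed a convex objective and a well-conditioned $h$ for which $n$ steps amplify a perturbation by $e^{\Omega(\rho n)}$, up to a polylogarithmic saturation level. These works do not determine the worst-case rate for a nonquadratic $h$, or the steps for which contraction holds.

In this paper we answer the question above in Hilbert spaces, for $h$ defined on the whole space. Firstly, under Assumption 2.1, we construct a metric in which the iteration has an explicit Lipschitz constant $\kappa(\rho)$, and we minimize $\kappa$ in closed form. Secondly, we prove that $\kappa(\rho)$ is exact over this class. As $\rho\to0$ it tends to
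$$\frac{\tau+\mu}{2\sqrt{\mu\tau}}>1,$$
however strongly monotone the problem is. So a step can be too small. Finally, for $\eta(v,u)=v-u$ and in dimension at least two, we show that every nonquadratic $h$ loses contractivity at small steps on some quadrilateral, if arbitrarily large right-hand sides are allowed.

We borrow three ideas. The encoding of increments by complex numbers comes from [10], and the addition of operator angles from Gustafson [7]. The use of a clock variable along which a transverse Hessian rotates appears in [12]. In our examples the expansion comes from the faces of the constraint set, which is why it persists as $\rho\to0$.

## 2. Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $B$. Let $a$ be a bounded bilinear form on $B$, and let $b:B\times B\to\mathbb R$, $T,A,g:D\to B$ and $N:B\times B\to B$ be given. Throughout, $\eta:D\times D\to B$ satisfies $\eta(v,w)=-\eta(w,v)$. Put
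$$\Phi_u(v,w)=a(u,v-w)+b(gu,v)-b(gu,w)-\langle N(Tu,Au),\eta(v,w)\rangle .$$
Then $\Phi_u(v,w)=-\Phi_u(w,v)$. For $w^*\in B$, which we call the *load*, the problem of [14] is to find $u\in D$ with
$$\Phi_u(v,u)+\langle w^*,\eta(v,u)\rangle\ge0,\quad\forall v\in D.\tag{1}$$

**Special cases**

(A) If $a=b=0$, $\eta(v,u)=v-u$ and $Gu=-N(Tu,Au)$, then (1) reads $\langle Gu+w^*,v-u\rangle\ge0$ for all $v\in D$.

(B) If in addition $G=f'$ with $f$ convex, then (1) is the minimization of $f+\langle w^*,\cdot\rangle$ over $D$, and the algorithm below is mirror descent.

Let $h:B\to\mathbb R$ be strongly convex and continuously differentiable, and let $\rho>0$. Given $u\in D$, the auxiliary problem of [14] is to find $w\in D$ with
$$\langle h'(w)-h'(u),v-w\rangle+\rho\Phi_u(v,w)+\rho\langle w^*,\eta(v,w)\rangle\ge0,\quad\forall v\in D.\tag{2}$$
We call $w^*$ *admissible* if (2) is solvable for every $u\in D$. Sufficient conditions are given in [14, Theorem 3.1]. If $\eta(v,u)=v-u$ and $b$ is convex and continuous in its second argument, then (2) is a strongly convex minimization problem, so every load is admissible.

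**Lemma 2.1.** *If $x'$ and $y'$ solve (2) for $u=x$ and $u=y$, respectively, with the same load, then*
$$\langle h'(x')-h'(y'),x'-y'\rangle\le\langle h'(x)-h'(y),x'-y'\rangle-\rho\,[\Phi_x(x',y')-\Phi_y(x',y')].\tag{3}$$
*In particular, (2) has at most one solution.*

*Proof.* Test the two inequalities with $y'$ and $x'$, respectively, and add them. The terms containing $w^*$ cancel, and (3) follows. For $x=y$ its right side vanishes, so $x'=y'$. □

For an admissible load we denote the solution of (2) by $F_{w^*}u$, or simply $Fu$. The fixed points of $F$ are exactly the solutions of (1).

**Algorithm 2.1.** *Given $u_0\in D$ and admissible loads $w_n^*$, set $u_{n+1}=F_{w_n^*}u_n$.*

For a constant load this is Algorithm 3.1 of [14]. The next lemma is a standard form of the Baillon-Haddad theorem; see [3, Theorem 18.15].

**Lemma 2.2.** *Let $0\le m\le L$. A differentiable $f:B\to\mathbb R$ is $m$-strongly convex with $L$-Lipschitz derivative if and only if $f'-\frac{L+m}2I$ is $\frac{L-m}2$-Lipschitz.*

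**Assumption 2.1.** *The constants $0<\mu<\tau$, $0<\varepsilon\le\sigma$ and $k\ge0$ satisfy the following conditions:*

(a) *$h$ is $\mu$-strongly convex and $h'$ is $\tau$-Lipschitz on $B$;*

(b) *for all $x,y\in D$ there is $p_{xy}\in B$ such that $\|p_{xy}\|\le\sigma\|x-y\|$, $\langle p_{xy},x-y\rangle\ge\varepsilon\|x-y\|^2$ and*
$$\Phi_x(v,w)-\Phi_y(v,w)\ge\langle p_{xy},v-w\rangle-k\|x-y\|\|v-w\|,\quad\forall v,w\in D.$$

Condition (b) covers the data of [14, Theorem 5.1], with the same $\varepsilon$ and $k$, as we now check.

**Proposition 2.1.** *Suppose that*

(a) *$N$ is $\sigma_1$- and $\sigma_2$-Lipschitz in its two arguments, and $T$, $A$ are $t$- and $s$-Lipschitz;*

(b) *$\langle N(Tx,q)-N(Ty,q),x-y\rangle\le-\varepsilon\|x-y\|^2$ for $x,y\in D$, $q\in B$;*

(c) *$\|\eta(v,w)\|\le\xi\|v-w\|$ and $\langle\eta(v,w),v-w\rangle\ge\varsigma\|v-w\|^2$;*

(d) *$\|a\|\le\beta$ and $|b(gx,v)-b(gx,w)-b(gy,v)+b(gy,w)|\le\gamma\delta\|x-y\|\|v-w\|$.*

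*Then Assumption 2.1(b) holds with $\sigma=\sigma_1t$ and $k=\sigma_1t\sqrt{1-2\varsigma+\xi^2}+\sigma_2s\xi+\gamma\delta+\beta$.*

*Proof.* Take $p_{xy}=N(Ty,Ax)-N(Tx,Ax)$. The terms of $\Phi_x(v,w)-\Phi_y(v,w)$ which contain $N$ add up to
$$\langle p_{xy},v-w\rangle+\langle p_{xy},\eta(v,w)-(v-w)\rangle+\langle N(Ty,Ay)-N(Ty,Ax),\eta(v,w)\rangle .$$
By (c), $\|\eta(v,w)-(v-w)\|^2\le(1-2\varsigma+\xi^2)\|v-w\|^2$. The assertion follows from (a), (b) and (d). □

Condition (d) is the form in which the hypotheses on $a$, $b$ and $g$ enter the contraction estimate of [14]. We do not need $a$ to be coercive.

**Definition 2.1.** Put $c=(\tau+\mu)/2$, $r=(\tau-\mu)/2$ and
$$Z=\{z\in\mathbb C:|z-c|\le r\},\qquad\Lambda=\{\lambda\in\mathbb C:|\lambda|\le\sigma,\ \operatorname{Re}\lambda\ge\varepsilon\}.$$
For $\rho\ge0$ define
$$\kappa(\rho)=\max_{z\in Z,\ \lambda\in\Lambda}\frac{|z-\rho\lambda|+\rho k}{\operatorname{Re}z}.\tag{4}$$
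The set $W=\{\rho>0:\kappa(\rho)<1\}$ is called the *window*. The angles $\phi,\psi,\chi\in[0,\pi/2]$ are defined by
$$\sin\phi=\frac{\tau-\mu}{\tau+\mu},\qquad\cos\psi=\frac\varepsilon\sigma,\qquad\sin\chi=\min\Big\{1,\frac k\sigma\Big\}.$$

We regard $\mathbb C$ as a real Hilbert space with $\langle z,z'\rangle=\operatorname{Re}(z\bar z')$.

## 3. Contraction theorem and the window of step sizes

We first construct the metric. It depends only on $h$ and $D$.

**Theorem 3.1.** *Let Assumption 2.1 hold. There is a metric $d$ on $D$, with $\mu\|x-y\|\le d(x,y)\le\tau\|x-y\|$, such that*
$$d(Fx,Fy)\le\kappa(\rho)\,d(x,y),\quad\forall x,y\in D,$$
*for every $\rho>0$ and every admissible load. Consequently:*

(i) *two sequences generated by Algorithm 2.1 with the same loads satisfy*
$$\|u_n-u_n'\|\le\frac\tau\mu\,\kappa(\rho)^n\|u_0-u_0'\|;$$

(ii) *if $\rho\in W$, then (1) has a unique solution for each admissible load, and the algorithm with that load converges to it linearly;*

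(iii) *if $\rho\in W$ and the loads are periodic, then there is exactly one orbit with their period, and it attracts all orbits.*

*Proof.* Put $d_0(x,x)=0$ and, for $x\ne y$,
$$d_0(x,y)=\frac{\langle h'(x)-h'(y),x-y\rangle}{\|x-y\|}.$$
This function is symmetric and lies between $\mu\|x-y\|$ and $\tau\|x-y\|$. Let $x\neq y$. By (3) and Assumption 2.1(b),
$$d_0(Fx,Fy)\le\|h'(x)-h'(y)-\rho p_{xy}\|+\rho k\|x-y\|.\tag{5}$$
With $\hat x=(x-y)/\|x-y\|$, write
$$\frac{h'(x)-h'(y)}{\|x-y\|}=z_1\hat x+z^\perp,\qquad\frac{p_{xy}}{\|x-y\|}=\lambda_1\hat x+\lambda^\perp,$$
where $z^\perp$ and $\lambda^\perp$ are orthogonal to $\hat x$. Set $z=z_1+i\|z^\perp\|$ and $\lambda=\lambda_1-i\|\lambda^\perp\|$. Then $z\in Z$ by Lemma 2.2, and $\lambda\in\Lambda$ by Assumption 2.1(b).

Since $\|z^\perp-\rho\lambda^\perp\|\le\|z^\perp\|+\rho\|\lambda^\perp\|$, the right side of (5) is at most $(|z-\rho\lambda|+\rho k)\|x-y\|$. On the other hand, $d_0(x,y)=\|x-y\|\operatorname{Re}z$. Hence
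$$d_0(Fx,Fy)\le\kappa(\rho)\,d_0(x,y).$$

Let $d(x,y)$ be the infimum of $\sum_jd_0(x_j,x_{j+1})$ over all finite chains in $D$ from $x$ to $y$. Then $d$ is a complete metric with the stated bounds. Applying $F$ to a chain gives the Lipschitz estimate, and (i) follows. Banach's fixed point theorem, applied to $F$ or to the composition over one period, gives (ii) and (iii). □

Next we decide when the window is nonempty.

**Theorem 3.2.** *Let the constants be as in Assumption 2.1, and put $\alpha=\phi+\psi+\chi$. Then $\kappa$ is convex, $\kappa(0)=(\tau+\mu)/(2\sqrt{\mu\tau})$, and*
$$\min_{\rho\ge0}\kappa(\rho)=\frac{\sin\min\{\alpha,\pi/2\}}{\cos\phi}.\tag{6}$$
*If $\alpha<\pi/2$, the minimum is attained at*
$$\rho_*=\frac{\sqrt{\mu\tau}\cos\alpha}{\sigma\cos\chi}.$$
*The window is a bounded open interval, bounded away from zero, and it is nonempty if and only if*
$$2\phi+\psi+\chi<\frac\pi2.\tag{7}$$

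*Proof.* As a maximum of convex functions, $\kappa$ is convex. It is continuous and tends to infinity with $\rho$. Dividing $\mu$, $\tau$ and $\rho$ by $\sqrt{\mu\tau}$, we may assume that $\mu\tau=1$. Then $c=1/\cos\phi$ and $r=\tan\phi$. The disc $Z$ lies in the sector $|\arg z|\le\phi$ and touches its upper side at
$$z_*=e^{i\phi}=c+r\,ie^{i\phi}.$$
Therefore $\kappa(0)=1/\cos\phi>1$, which is the stated value.

Put $\lambda_*=\sigma e^{-i\psi}\in\Lambda$. If $|\nu|=1$ and $\langle\nu,\lambda_*\rangle\le k$, then for every $\rho\ge0$,
$$\kappa(\rho)\cos\phi\ge|z_*-\rho\lambda_*|+\rho k\ge\langle\nu,z_*\rangle .$$
If $\alpha\ge\pi/2$, we may take $\nu=z_*$, because $\sigma\cos(\phi+\psi)\le\sigma\sin\chi\le k$. This proves (6) in that case.

From now on let $\alpha<\pi/2$, and take $\nu=ie^{-i(\psi+\chi)}$. Then $\langle\nu,\lambda_*\rangle=k$ and $\langle\nu,z_*\rangle=\sin\alpha$. Thus, for every $\rho\ge0$,
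$$\kappa(\rho)\ge\kappa_*:=\frac{\sin\alpha}{\cos\phi}=\sin(\psi+\chi)+\tan\phi\cos(\psi+\chi).$$

It remains to prove that $\kappa(\rho_*)\le\kappa_*$. By symmetry we may assume $\operatorname{Im}z\ge0$ in (4). The set $\Lambda$ is the convex hull of the arc $\{\sigma e^{i\omega}:|\omega|\le\psi\}$, and on this arc $\lambda_*$ makes the largest angle with $z$. So it suffices to consider $\lambda=\lambda_*$.

Put $P=\rho_*\lambda_*$ and $R=\sin\alpha-\rho_*k$. From
$$z_*=(\cos\alpha+i\sin\alpha)e^{-i(\psi+\chi)},\qquad P=(\cos\alpha+i\rho_*k)e^{-i(\psi+\chi)}$$
we obtain $z_*-P=R\nu$. Taking imaginary parts gives
$$R\cos(\psi+\chi)=\sin\phi+\rho_*\sigma\sin\psi\ge\sin\phi>0.$$
Since $\nu-\kappa_*=\cos(\psi+\chi)(i-\tan\phi)$, it follows that
$$R(\nu-\kappa_*)=r_1\,ie^{i\phi},\qquad r_1=\frac{R\cos(\psi+\chi)}{\cos\phi}\ge r.$$

Let $z=z_*+\zeta\in Z$. Then $|\zeta|^2+2r\langle ie^{i\phi},\zeta\rangle\le0$. The inner product here is nonpositive, so the inequality remains true with $r_1$ in place of $r$. Hence
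$$|z-P|^2=R^2+2R\langle\nu,\zeta\rangle+|\zeta|^2\le R^2+2R\kappa_*\operatorname{Re}\zeta,$$
and so
$$|z-P|\le\frac{|z-P|^2+R^2}{2R}\le R+\kappa_*\operatorname{Re}\zeta=\kappa_*\operatorname{Re}z-\rho_*k.$$
This proves (6). Its right side is less than one exactly when $\alpha<\pi/2-\phi$, which is (7). The other assertions about $W$ follow from the convexity, continuity and growth of $\kappa$, together with $\kappa(0)>1$. □

**Remark 3.1.** The contraction constant obtained in the proof of [14, Theorem 5.1] is
$$\theta=\frac1\mu\Big[\sqrt{\tau^2-2\mu+1}+\sqrt{1-2\varepsilon\rho+\sigma^2\rho^2}+k\rho\Big].$$
Using $|z-\rho\lambda|\le|z-1|+|1-\rho\lambda|$ and $\operatorname{Re}z\ge\mu$, we get $\kappa(\rho)\le\theta$. Moreover, $\theta<1$ forces $\tau^2<\mu^2+2\mu-1\le2\mu^2$, so that $\tau/\mu<\sqrt2$. When $\psi=\chi=0$, condition (7) allows every ratio $\tau/\mu<3+2\sqrt2$.

**Example 3.1.** Let $\mu=1$, $\tau=3$, $\varepsilon=\sigma=1$ and $k=0$. On the boundary of $Z$, with $t=\operatorname{Re}z\in[1,3]$, the inequality $|z-\rho|<t$ becomes
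$$t^2-2(2-\rho)t+3-\rho^2>0.$$
The left side is least at $t=\max\{1,2-\rho\}$. This gives
$$W=\Big(1-\frac1{\sqrt2},\ 2\Big),$$
and the best constant is $\kappa(3/2)=1/\sqrt3$. In case (A) with a fixed load, the classical theorem of [4] gives convergence for all $0<\rho<2$.

## 4. Sharpness of the contraction constant

We now show that no other metric Lipschitz equivalent to the norm does better on the whole class. In this section $B=\mathbb C^2\cong\mathbb R^4$.

Let $(s_j)$ be a finite or infinite family of at least two points of the unit circle, with
$$\delta_j=\inf_{l\ne j}|s_l-s_j|>0\quad\text{for every }j.$$
For complex numbers $f=(f_j)$ with $|f_j|\le1$, let $K(f)$ be the closed convex hull of the points $(s_j,\pm f_j)$. By a *normal* we always mean an outer normal.

**Lemma 4.1.** (i) *Let $v\in[-f_j,f_j]$ and $\nu>0$. If $q\in\mathbb C$ satisfies $\langle q,\pm f_j-v\rangle\le0$ and $4|q|\le\nu\delta_j^2$, then $(\nu s_j,q)$ is normal to $K(f)$ at $(s_j,v)$.*

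(ii) *Let $|e_j|=1$ for all $j$, and let $|\omega|\le1$. There is a function $\Psi_\omega:B\to\mathbb R$ with $1$-Lipschitz derivative such that*
$$\Psi_\omega'(s_j,te_j)=(0,t\omega e_j)\quad\text{for all }j\text{ and all real }t\text{ with }|t|\le\delta_j^2/8.$$

*Proof.* (i) It suffices to test the points $(s_l,\pm f_l)$. For $l=j$ the required inequality is assumed. For $l\ne j$,
$$\nu\langle s_j,s_l-s_j\rangle+\langle q,\pm f_l-v\rangle\le-\frac\nu2\delta_j^2+2|q|\le0.$$

(ii) After multiplying $\Psi_\omega$ by a constant in $[0,1]$, we may assume that $|\omega|=1$. Choose $f_j$ with $f_j^2=\omega e_j^2$. Let $P_1$ and $P_2$ be the metric projections onto $K_1=\frac12K(f)$ and $K_2=\frac12K(if)$, and define
$$\Psi_\omega=\tfrac12\operatorname{dist}(\cdot,K_2)^2-\tfrac12\operatorname{dist}(\cdot,K_1)^2.$$
Then
$$\Psi_\omega'=P_1-P_2=\tfrac12\big[(2P_1-I)-(2P_2-I)\big].$$
This map is $1$-Lipschitz, since reflections in closed convex sets are nonexpansive [3].

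Let $|v|\le\delta_j^2/8$, so that $|v|\le1/2$. Part (i) with $\nu=1/2$ gives
$$P_1(s_j,v)=(\tfrac12s_j,\langle v,f_j\rangle f_j),\qquad P_2(s_j,v)=(\tfrac12s_j,\langle v,if_j\rangle if_j).$$
Hence $\Psi_\omega'(s_j,v)=(0,f_j^2\bar v)$. Now take $v=te_j$. □

**Theorem 4.1.** *Fix $0<\mu<\tau$, $0<\varepsilon\le\sigma$, $k\ge0$ and $\rho>0$. The following examples exist in $\mathbb R^4$. Each is of type (A), satisfies Assumption 2.1, has $D$ contained in the ball of radius $\sqrt2$, and has loads of norm at most $3\sigma$.*

(i) *There is an example with a fixed load such that*
$$\operatorname{Lip}(F^n)\ge\kappa(\rho)^n,\quad\forall n\ge1.$$
*Hence the Lipschitz constant of $F$ is at least $\kappa(\rho)$ in every metric Lipschitz equivalent to the norm.*

(ii) *If $\kappa(\rho)>1$, there is an example with periodic loads for which Algorithm 2.1 has at least three orbits with the period of the loads. Hence there is no metric at all in which all the maps $F_{w^*}$ are contractions.*

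*If $\varepsilon=\sigma$, the operator $G$ can be taken to be a gradient in both examples.*

*Proof.* We begin with a construction common to both parts. Given $z\in Z$ and $\lambda\in\Lambda$, write $z-\rho\lambda=|z-\rho\lambda|\vartheta$ with $|\vartheta|=1$. Put
$$\kappa_0=\frac{|z-\rho\lambda|+\rho k}{\operatorname{Re}z},\qquad\zeta=c-\rho\lambda,\qquad e_j=\vartheta^j.$$
For points $s_j$ to be chosen below, use Lemma 4.1(ii) to define
$$h(x)=\frac c2\|x\|^2+r\,\Psi_{(z-c)/r}(x),\qquad Gx=\lambda x+k\,\Psi'_{-\vartheta}(x).$$
This is case (A) with $Tx=\lambda x$, $A=k\Psi'_{-\vartheta}$ and $N(p,q)=-p-q$. Assumption 2.1 holds by Lemma 2.2, with $p_{xy}=\lambda(x-y)$. If $\varepsilon=\sigma$, then $\lambda=\sigma$ and $G$ is a gradient.

For $u,w\in D$, the equation $w=Fu$ means that $h'(u)-\rho Gu-\rho w^*-h'(w)$ is normal to $D$ at $w$. Take
$$u=(s_j,te_j),\qquad w=(s_{j+1},t'e_{j+1}),\qquad w^*=(\ell,0),$$
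with $|t|\le\delta_j^2/8$ and $|t'|\le\delta_{j+1}^2/8$. Since $z-\rho\lambda+\rho k\vartheta=(\kappa_0\operatorname{Re}z)\vartheta$, that vector equals
$$\Big(\zeta s_j-\rho\ell-cs_{j+1},\ \ (t\kappa_0\operatorname{Re}z-t'z)\,e_{j+1}\Big).\tag{8}$$

(i) Let $(z,\lambda)$ attain the maximum in (4), so that $\kappa_0=\kappa(\rho)$.

Suppose first that $\zeta=0$. Then $\lambda=c/\rho$ is real and $\kappa_0\le(r+\rho k)/\mu$. In this case we use instead the closed unit ball $D$, with $h=\frac\mu2\|\cdot\|^2$, $G=(\lambda+k)I$ and $w^*=0$. Near the origin $F$ is multiplication by $-(r+\rho k)/\mu$, and the assertion follows.

Now let $\zeta\ne0$. Take $\ell=-\lambda-2\sigma$ and put
$$M=c+2\rho\sigma,\qquad Q(s)=\zeta s-\rho\ell=M+\zeta(s-1).$$
On the arc $\Gamma=\{s:|s|=1,\ |\zeta||s-1|\le\rho\sigma\}$ we have
$$|Q(s)|\ge c+\rho\sigma\ge|\zeta|.$$
Let $S(s)=Q(s)/|Q(s)|$. The identity $|Q-M|^2=(|Q|-M)^2+M|Q||S-1|^2$ yields
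$$|S(s)-1|^2\le\frac{c+\rho\sigma}{M}\,|s-1|^2,\quad\forall s\in\Gamma.\tag{9}$$
Thus $S$ maps $\Gamma$ into itself.

A ray meets a circle in at most two points, so $S$ is at most two-to-one. Therefore only countably many points of $\Gamma$ are eventually mapped to $1$. Choose $s_0\in\Gamma$ outside this set, and put $s_{j+1}=S(s_j)$. By (9), $|s_j-1|$ decreases strictly to zero, so $\delta_j>0$ for all $j$.

Let $D=K(e)$ and $t'=\kappa_0t$. The vector (8) becomes
$$\Big((|Q(s_j)|-c)\,s_{j+1},\ -it'(\operatorname{Im}z)\,e_{j+1}\Big).$$
Here $|Q(s_j)|-c\ge\rho\sigma$, and the second component is orthogonal to $e_{j+1}$. By Lemma 4.1(i),
$$F(s_j,te_j)=(s_{j+1},\kappa_0te_{j+1})$$
for all sufficiently small $|t|$, depending on $j$. For each $n$ and all sufficiently small $|t|$ we conclude that
$$\|F^n(s_0,t)-F^n(s_0,0)\|=\kappa_0^n|t|.$$
If $F$ is $\theta$-Lipschitz in a metric Lipschitz equivalent to the norm, then $\operatorname{Lip}(F^n)\le C\theta^n$ for all $n$. Hence $\theta\ge\kappa_0$.

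(ii) Fix $\lambda$ from a maximizing pair in (4). The interior points $z$ of $Z$ with $\kappa_0>1$ form a nonempty open set. We can therefore choose one for which $z\ne\rho\lambda$ and $\vartheta$ is a root of unity.

Take $J\ge2$ with $\vartheta^J=1$ and $2\pi c/J\le\rho\sigma$. For $j$ modulo $J$, put $s_j=\exp(2\pi ij/J)$ and $w_j^*=(\ell_j,0)$, where
$$\rho\ell_j=\zeta s_j-(c+\rho\sigma)s_{j+1}.$$
Then $|\ell_j|\le(c/\rho)|s_j-s_{j+1}|+2\sigma\le3\sigma$.

Let $D=K(t_0e)$ with $t_0>0$ small, and take $t=t'\in\{0,t_0,-t_0\}$. The vector (8) is $(\rho\sigma s_{j+1},q)$, where $q=t(\kappa_0\operatorname{Re}z-z)e_{j+1}$. Moreover,
$$\langle q,(\pm t_0-t)e_{j+1}\rangle=(\kappa_0-1)(\operatorname{Re}z)\,t(\pm t_0-t)\le0.$$
For sufficiently small $t_0$, Lemma 4.1(i) applies for every $j$. So each of the three sequences $(s_j,te_j)$ is a $J$-periodic orbit. The composition over one period has three fixed points, and cannot be a contraction in any metric. □

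**Corollary 4.1.** *Let $0<\mu<\tau$, $0\le m\le L$ and $L>0$. Consider mirror descent, with $h$ satisfying Assumption 2.1(a), for an $m$-strongly convex $f:B\to\mathbb R$ with $L$-Lipschitz derivative. The largest value of $\lim_n\operatorname{Lip}(F^n)^{1/n}$, over all $B$, $D$, $h$ and $f$, is $\kappa(\rho)$ with*
$$\varepsilon=\sigma=\frac{L+m}2,\qquad k=\frac{L-m}2.$$
*It is less than one for some step size if and only if*
$$\frac{\tau-\mu}{2\sqrt{\mu\tau}}<\sqrt{\frac mL}.$$
*In that case its minimum over $\rho$ is*
$$\frac{L-m}{L+m}+\frac{\sqrt{mL}}{L+m}\cdot\frac{\tau-\mu}{\sqrt{\mu\tau}}.$$

*Proof.* By Lemma 2.2, Assumption 2.1(b) holds with $p_{xy}=\sigma(x-y)$. By the same lemma, the gradients in Theorem 4.1 come from functions $f$ of the stated class, and the load may be absorbed into $f$. Now apply Theorems 3.1, 3.2 and 4.1, noting that
$$\psi=0,\qquad\tan\phi=\frac{\tau-\mu}{2\sqrt{\mu\tau}},\qquad\tan\Big(\frac\pi4-\frac\chi2\Big)=\sqrt{\frac mL}.\qquad\square$$

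**Remark 4.1.** Theorem 4.1(i) concerns Lipschitz constants, that is, arbitrarily small perturbations, whereas [12] follows a perturbation of prescribed size. Our examples depend on $\rho$, and $h$ is only required to have a Lipschitz derivative. Sharpness refers to the five constants of Assumption 2.1, and is not claimed for each separate constant of Proposition 2.1.

## 5. Small step sizes and quadratic auxiliary functionals

The functional $h$ in Section 4 was built for the purpose. We finally show that contractivity at small steps can be destroyed for any given nonquadratic $h$. Here *quadratic* means that $h'$ is affine. The data are defined on all of $B$, and $h'$ need not be Lipschitz.

**Theorem 5.1.** *Let $\dim B\ge2$ and $\eta(v,u)=v-u$, and let $h:B\to\mathbb R$ be strongly convex and continuously differentiable.*

(i) *Suppose that $h$ is quadratic, and consider case (A) with $G$ strongly monotone and Lipschitz. For each sufficiently small $\rho$, the maps $F_{w^*}$ are contractions in one equivalent norm, with a constant independent of $D$ and $w^*$.*

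(ii) *Suppose that $h$ is not quadratic. There are a plane convex quadrilateral $D$ and vectors $q_0,q_1$, depending only on $h$, with the following property. For any data with $b$ convex and Lipschitz in its second argument, and for all sufficiently small $\rho$, the map $F_{-q_1/\rho}\circ F_{-q_0/\rho}$ has at least two fixed points. In particular, these two maps are not contractions in any common metric.*

*Proof.* (i) This part is classical. Put $H=h''$ and $\|x\|_H^2=\langle Hx,x\rangle$, and let $H\ge\mu I$. The point $Fu$ is the projection of $u-\rho H^{-1}(Gu+w^*)$ onto $D$ in the norm $\|\cdot\|_H$. If $G$ is $m$-strongly monotone and $L$-Lipschitz, then
$$\|Fx-Fy\|_H^2\le\|x-y\|_H^2-\rho\,(2m-\rho L^2/\mu)\|x-y\|^2.$$
The assertion follows for $\rho<2m\mu/L^2$.

(ii) If $h$ were quadratic on every affine plane, then each function $\langle h'(\cdot),e\rangle$ would be affine on every line, and $h'$ would be affine. So there is an affine plane, which we identify with $\mathbb R^2$, on which the gradient $p$ of the restriction of $h$ is not affine. The map $p$ is continuous and strongly monotone.

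We claim that there are a unit vector $e$, points $x,y$ with $y-x\notin\mathbb Re$, and numbers $s,t>0$ such that
$$\Delta=p(x+se)-p(x)-p(y+te)+p(y)\quad\text{is nonzero and orthogonal to }e.\tag{10}$$

Suppose not, and fix an orthonormal pair $e,n$. On each line $l$ parallel to $e$, the function $\langle p,e\rangle$ is an increasing homeomorphism onto $\mathbb R$. Hence $\langle p,n\rangle=f_l(\langle p,e\rangle)$ on $l$, with $f_l$ continuous. The failure of (10) says that
$$f_l(\xi+\omega)-f_l(\xi)=f_{l'}(\xi'+\omega)-f_{l'}(\xi')$$
for all $l\neq l'$, all $\xi,\xi'\in\mathbb R$ and all $\omega>0$. So the functions $f_l$ are affine with a common slope.

Thus $p$ maps all lines with direction $e$ onto lines with one direction $\hat e$. Since $p$ is injective, different directions have different images. For independent $v,v'$, the vector
$$p(x+v+v')-p(x+v)-p(x+v')+p(x)$$
is parallel to both $\hat v$ and $\hat v'$, so it vanishes. By continuity $p$ is affine. This contradiction proves the claim.

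Put $n=\Delta/\|\Delta\|$. For small $\theta>0$ let
$$x'=x+s(e-\theta n),\qquad y'=y+t_\theta(e+\theta n),\qquad\Delta_\theta=p(x')-p(x)-p(y')+p(y).$$
The function $t'\mapsto\langle p(y+t'e),e\rangle$ is strictly increasing. By continuity and the intermediate value theorem, we can choose $t_\theta\to t$ so that $\langle\Delta_\theta,e\rangle=0$. Then $\Delta_\theta\to\Delta$, and $\Delta_\theta$ is a positive multiple of $n$ for small $\theta$. Therefore
$$\langle\Delta_\theta,y'-y\rangle>0>\langle\Delta_\theta,x'-x\rangle.\tag{11}$$
At $\theta=0$ the four points form a nondegenerate trapezoid. We may thus fix $\theta>0$ so that (11) holds and $x,x',y',y$ are consecutive vertices of a convex quadrilateral $D$.

Let $\nu_0$ and $\nu_1$ be the unit normals to $D$, within the plane, along $[y,y']$ and $[x,x']$. Put
$$q_0=p(y)-p(x)-\tfrac12\Delta_\theta+M\nu_0,\qquad q_1=p(x)-p(y)+\tfrac12\Delta_\theta+M\nu_1.$$
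Consider the four triples
$$(u,q,w)=(x,q_0,y),\quad(x',q_0,y'),\quad(y,q_1,x),\quad(y',q_1,x').$$
The corresponding vectors $p(u)+q-p(w)$ are
$$M\nu_0-\tfrac12\Delta_\theta,\quad M\nu_0+\tfrac12\Delta_\theta,\quad M\nu_1+\tfrac12\Delta_\theta,\quad M\nu_1-\tfrac12\Delta_\theta.$$
Each has a negative inner product with both sides of $D$ issuing from $w$. For the sides $[y,y']$ and $[x,x']$ this is (11), and for the other two sides it holds once $M$ is large. Fix such an $M$. Then there is $\delta>0$ such that, for all four triples,
$$\langle p(u)+q-p(w),v-w\rangle\le-\delta\|v-w\|,\quad\forall v\in D.$$

By the assumptions on the data, there is a constant $C>0$ with $|\Phi_u(v,w)|\le C\|v-w\|$ for the four vertices $u$. For $w^*=-q/\rho$, the left side of (2) is therefore at least $(\delta-\rho C)\|v-w\|$. So, for $\rho\le\delta/C$, the map $F_{-q_0/\rho}$ sends $x,x'$ to $y,y'$, and $F_{-q_1/\rho}$ sends them back. Both $x$ and $x'$ are fixed points of the composition. □

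**Remark 5.1.** The loads in Theorem 5.1(ii) are of order $1/\rho$. This suffices to exclude a contraction estimate that is uniform in $w^*$, like the one in [14, Theorem 5.1]. For a prescribed $h$ we make no assertion about loads that stay bounded as $\rho\to0$.

## References

[1] Q. H. Ansari and J. C. Yao, *Iterative schemes for solving mixed variational-like inequalities*, J. Optim. Theory Appl. **108** (2001), no. 3, 527–541.

[2] H. Asi, V. Feldman, T. Koren, and K. Talwar, *Private stochastic convex optimization: optimal rates in $\ell_1$ geometry*, Proc. 38th International Conference on Machine Learning, 2021.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] G. Cohen, *Auxiliary problem principle extended to variational inequalities*, J. Optim. Theory Appl. **59** (1988), no. 2, 325–333.

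[5] S. Dafermos, *An iterative scheme for variational inequalities*, Math. Programming **26** (1983), 40–47.

[6] R. Glowinski, J.-L. Lions, and R. Trémolières, *Numerical Analysis of Variational Inequalities*, North-Holland, Amsterdam, 1981.

[7] K. Gustafson, *The angle of an operator and positive operator products*, Bull. Amer. Math. Soc. **74** (1968), 488–492.

[8] M. Hardt, B. Recht, and Y. Singer, *Train faster, generalize better: stability of stochastic gradient descent*, Proc. 33rd International Conference on Machine Learning, 2016.

[9] Z. Liu, J. S. Ume, and S. M. Kang, *Generalized nonlinear variational-like inequalities in reflexive Banach spaces*, J. Optim. Theory Appl. **126** (2005), no. 1, 157–174.

[10] E. K. Ryu, R. Hannah, and W. Yin, *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program. **194** (2022), 569–619.

[11] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. **30** (2020), no. 3, 2251–2271.

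[12] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren, *Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity*, arXiv:2606.11431, 2026.

[13] L. C. Zeng, *Iterative algorithm for finding approximate solutions of a class of mixed variational-like inequalities*, Acta Math. Appl. Sin. Engl. Ser. **20** (2004), no. 3, 477–486.

[14] L. Zhang, Z. Liu, and S. M. Kang, *On solvability of generalized nonlinear variational-like inequalities*, J. Korean Math. Soc. **45** (2008), no. 1, 163–176.
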